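\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{\textbf{Drift estimation under general self-similar noise: the minimax risk for
Ornstein-Uhlenbeck processes of the first kind, and a comparison with the second kind}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ solve $\mathrm dX_t=-\theta X_t\ud t+\mathrm dZ_t$, where $Z$ is any square integrable
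self-similar process with stationary increments and index $H\in(0,1)$. We observe $X$ at the times
$k\Delta_N$, $k\le N$, where $T_N=N\Delta_N\to\infty$ and $N\Delta_N^p$ is bounded for some $p>1$.
Let $v_H\le\pi^2/8$ be the infimum of $\Var\log|Z_1|$ over all such noises, and let $v>v_H$.
Consider the noises with $\Var\log|Z_1|\le v$ and with a bound on the normalized second moment,
which is sent to infinity after $N$. We prove that the minimax quadratic risk for $\log\theta$,
with $\theta$ in a compact interval, is asymptotic to
\[
\pi^2(v-v_H)/(\log\log T_N)^2 .
\]
An explicit estimator attains this risk without knowing $H$ or the law of $Z$. The lower bound
persists when that law is known and has mixing increments; the least favourable law depends on $N$.
For the process of the second kind, with bounded fourth moments and $N\Delta_N^2$ bounded, both
$\theta$ and $H$ can instead be estimated at the rate $T_N^{-1/2}$, uniformly in the noise. We also
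find the exact mesh condition under which its correlogram has this rate for all such noises.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation and overview}
Let $H\in(0,1)$. We call a real process $Z=\{Z_t\}_{t\in\R}$ an \emph{$H$-noise} if $Z_0=0$,
$0<\E Z_1^2<\infty$, and the processes
\[
\{Z_{x+t}-Z_x\}_{t\in\R},\qquad \{y^{-H}Z_{yt}\}_{t\in\R}\qquad(x\in\R,\ y>0)
\]
have the same finite dimensional distributions as $Z$. Examples are the fractional Brownian motion
$B$ and the Hermite processes. An $H$-noise drives two Langevin equations with drift parameter
$\theta>0$ and initial value $X_0=0$:
\begin{align}
\mathrm dX_t&=-\theta X_t\ud t+\mathrm dZ_t,\label{first}\\
\mathrm dX_t&=-\theta X_t\ud t+e^{-t}\ud Z_{a_t},\qquad a_t=He^{t/H}.\label{second}
\end{align}
As in Kaarakka \& Salminen \cite{k-s}, their solutions are called Ornstein-Uhlenbeck processes of
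the \emph{first} and of the \emph{second kind}.

For $Z=B$, Azmoodeh \& Viitasaari \cite{a-v} estimate $\theta$ in \eqref{second} from discrete
data. Their argument for the second kind is its short memory, which gives a central limit theorem
for every $H>\frac12$. With Gaussian noise, however, the parametric rate is available for the first
kind as well. We ask how accurately $\theta$ can be estimated when Gaussianity is dropped and only
the two symmetries of the noise are kept. The two kinds then behave very differently.

We observe $X$ at the times $0,\Delta_N,\dots,N\Delta_N=T_N$, and we assume that $\theta$ belongs to
$\Theta=[\theta_-,\theta_+]$, where $0<\theta_-<\theta_+$. Let $\cZ(H,v,K)$ be the class of
$H$-noises such that
\[
\E\log|Z_1|=0,\qquad \Var\log|Z_1|\le v,\qquad \E Z_1^2\le K .
\]
The first condition only fixes the unit of measurement, and our estimators are scale invariant. Put
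\[
v_H=\inf\{\Var\log|Z_1|:\ Z\text{ is an $H$-noise},\ \E\log^2|Z_1|<\infty\}.
\]
The choice $Z=B$ shows that $v_H\le\pi^2/8$. We prove the following.

\medskip
\textbf{(i) First kind.} Suppose that $v>v_H$ and that
\begin{equation}\label{mesh}
T_N\to\infty,\qquad \sup_NN\Delta_N^p<\infty\quad\text{for some }p>1 .
\end{equation}
As $N\to\infty$ and then $K\to\infty$, the minimax quadratic risk for $\log\theta$ over
$\Theta\times\cZ(H,v,K)$ is asymptotic to
\[
\frac{\pi^2(v-v_H)}{(\log\log T_N)^2}
\]
(Corollary \ref{cor:main}). This is our main result. The upper bound uses neither $H$ nor the law
of $Z$, and assumes no ergodicity. The lower bound holds even if the law of $Z$ is known and has
mixing increments, provided that this law may depend on $N$. For every $\gamma>0$ there is also one
fixed noise for which the risk is at least $c(\log\log T_N)^{-2-\gamma}$
(Proposition \ref{prop:fixed}).

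\medskip
\textbf{(ii) Second kind.} Suppose that $\Delta_N\to0$, $T_N\to\infty$ and, in addition,
$\E Z_1^4\le K$. Then $(\theta,H)$ can be estimated, uniformly in the noise, with an error in
probability of order
\[
T_N^{-1/2}+\Delta_N^{\kappa},\qquad \kappa=\tfrac12+H+H\min(\theta,1).
\]
The estimator is based on the correlogram. The correlogram converges at the rate $T_N^{-1/2}$ for
all noises in these classes if and only if $N\Delta_N^{1+2\kappa}$ is bounded
(Theorem \ref{thm:second}).

\subsection{History and further motivations}
For the first kind with $Z=B$, maximum likelihood was studied by Kleptsyna \& Le Breton \cite{k-l},
least squares and moment estimators by Hu \& Nualart \cite{h-n}, and discrete data with unknown $H$
by Brouste \& Iacus \cite{b-i}. For the second kind with $Z=B$ and $H>\frac12$, Azmoodeh \&
Morlanes \cite{a-m} treat continuous observations. Discrete observations are treated in
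\cite{a-v}, under the condition $N\Delta_N^2\to0$ when $H$ is known and for a range of polynomial
meshes when it is not. Berry-Esseen bounds for both kinds are given by Douissi et al.\ \cite{dekn}
and by Es-Sebaiy \& Chen \cite{e-c}. Sottinen \& Viitasaari \cite{s-v} allow a general Gaussian
noise with known variance function, and they stress that their proof of asymptotic normality
depends on Gaussianity. The Lamperti transformation, which lies behind \eqref{second}, is used to
estimate $H$ by Wu \& Peng \cite{w-p}.

The closest non-Gaussian result is due to Nourdin \& Tran \cite{n-t}. For the first kind driven by a
Hermite process of order $q\ge2$, they show that the moment estimator converges at the rate
$T^{-2(1-H)/q}$, with a Rosenblatt limit. The exponent tends to zero as $q$ grows. This leaves open
whether any rate is valid for all self-similar noises, and whether another estimator could restore
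the parametric rate for all of them. Result (i) answers both questions. We know of no earlier
minimax bound for the drift over a class of this generality.

The iterated logarithm has a simple source. For the first kind, $X_t$ is close to $Z_t$ when $t$ is
small, and $\int_0^tX_s\ud s$ is close to $Z_t/\theta$ when $t$ is large. On a logarithmic scale we
therefore see the stationary process $\log|Z_{e^u}|-Hu$ on a window of length about $\log T$, with a
jump of size $-\log\theta$ in the middle. The Hilbert transform does not increase the variance of a
stationary process, while it amplifies a jump by the logarithm of the length of the window.

Several of our tools are classical. The recovery of a jump from the logarithmic growth of a
conjugate series goes back to Luk\'acs \cite{luk}, and the Hilbert transform along a flow to Cotlar
\cite{cot}. Lemma \ref{lma:mautner} is the argument of Mautner \cite{mau} and a quantitative form of
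it. Lemma \ref{lma:mixing} uses the dead leaves model of Matheron \cite{mat}, in the spirit of the
density theorem for ergodic measures of Glasner \& Weiss \cite{g-w}. In Section \ref{sec:second} we
use an estimate of H\"ormander \cite{hor} and a randomized Weierstrass-Mandelbrot function
\cite{b-l}.

\subsection{Plan}
Section \ref{sec:aux} contains auxiliary facts. In Section \ref{sec:upper} we construct the
estimator for the first kind, and in Section \ref{sec:lower} we prove that it is optimal. Section
\ref{sec:second} treats the second kind. The computations needed there are in Appendix
\ref{app}.

\section{Auxiliary facts}\label{sec:aux}
Time integrals of processes are taken in $L^2(\Omega)$, and $\|\cdot\|_p$ is the norm of
$L^p(\Omega)$. We put $\hat g(\xi)=\int e^{-i\xi t}g(t)\ud t$, and we often write $T,\Delta$ for
$T_N,\Delta_N$. The symbol $\mathsf N$ denotes a standard normal variable. Constants $c,C>0$ may
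change from line to line and never depend on $N$ or $T$.

\subsection{Self-similar noises}
An $H$-noise is centered and satisfies $\E(Z_t-Z_s)^2=|t-s|^{2H}\E Z_1^2$. Hence it has the
spectral representation
\begin{equation}\label{spectral}
Z_t=\int_\R(e^{i\xi t}-1)\,\zeta(\mathrm d\xi),\qquad
\E|\zeta(\mathrm d\xi)|^2=c|\xi|^{-1-2H}\ud\xi,
\end{equation}
where $\zeta$ is an orthogonal random measure. On the square integrable functionals of $Z$, define
the unitary operators
\[
(\tau_xF)(Z)=F(Z_{x+\cdot}-Z_x),\qquad (D_tF)(Z)=F(e^{-t}Z_{e^{t/H}\cdot}).
\]
Both groups are strongly continuous, as one sees on bounded continuous cylinder functions. They
satisfy $D_t\tau_x=\tau_{xe^{t/H}}D_t$. We say that $Z$ has \emph{mixing increments} if the flow
$(\tau_x)$ is mixing.

\begin{lma}\label{lma:mautner}
(a) If $D_tF=F$ for all $t$, then $\tau_xF=F$ for all $x$.

(b) Let $M\ge1$ and $\|F\|_2\le1$. Suppose that $\|\tau_xF-F\|_2\le Mx^H$ for $0\le x\le1$, and that
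$\|\int_0^y\tau_{-x}F\ud x\|_2\le M$ for $y>0$. Then, for $n\ge1$ and $0<\Delta\le1$,
\[
\Big\|\frac1n\sum_{j=1}^nD_{j\Delta}F\Big\|_2^2\le\frac{C(1+\log M)}{n\Delta}.
\]
\end{lma}

\begin{proof}
(a) We have $\|\tau_xF-F\|_2=\|\tau_{xe^{t/H}}F-F\|_2$, which tends to zero as $t\to-\infty$.

(b) Let $t\ge0$ and $y=e^{t/2}$. For $0\le x\le y$ we have
$\|\tau_xD_tF-D_tF\|_2\le My^He^{-t}$. Averaging over $x$ gives
\[
|\langle D_tF,F\rangle|\le My^He^{-t}
+\Big|\Big\langle D_tF,\frac1y\int_0^y\tau_{-x}F\ud x\Big\rangle\Big|\le2Me^{-t/2}.
\]
The left side is also at most $1$. Expand the square and sum these bounds.
\end{proof}

The next lemma shows that every noise can be approximated by mixing ones.

\begin{lma}\label{lma:mixing}
Let $Z$ be an $H$-noise with $\E|Z_1|^p<\infty$, where $p\ge2$. There are $H$-noises $Z^{(n)}$ with
mixing increments, each coupled with a copy of $Z$, such that $\|Z^{(n)}_t-Z_t\|_p\to0$ for
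every $t$.
\end{lma}

\begin{proof}
Identify $g=(x,y)$, $y>0$, with the map $s\mapsto x+ys$. These maps form a group $\mathbb G$ with
identity $e$ and left Haar measure $y^{-2}\ud x\ud y$. Choose a real even $\psi\in C_c^\infty$ with
$\int\psi=0$ and $\int_0^\infty\hat\psi(y)^2y^{-1}\ud y=1$. Put $A(g)=\int\psi(s)Z_{x+ys}\ud s$. By
\eqref{spectral} we have Calder\'on's formula
\begin{equation}\label{calderon}
Z_t=\int_{\mathbb G}A(g)\Big[\psi\Big(\frac{t-x}y\Big)-\psi\Big(\frac{-x}y\Big)\Big]
\frac{\ud x\ud y}{y^2}.
\end{equation}
The integral converges absolutely in $L^p$. Indeed, $\|A(g)\|_p=Cy^H$, and the $x$-integral of the
modulus of the bracket is at most $C\min(y,|t|)$.

Since $\mathbb G$ is solvable, it is amenable. So there are compact sets $F_n$ of positive measure
with $|gF_n\triangle F_n|/|F_n|\to0$ for every $g$. Take a Poisson process of unit intensity on
$\mathbb G\times\R_+$, and attach an independent copy of $Z$ to each of its points. Let $\pi_n(g)$ be
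the point in $gF_n\times\R_+$ with the smallest second coordinate. Let $A_n(g)$ be $A(g)$ computed
from the copy attached to $\pi_n(g)$. Define $Z^{(n)}$ by \eqref{calderon}, with $A_n$ in place
of $A$.

For $g_0=(x_0,y_0)$, the fields $A_n(g_0\,\cdot)$ and $y_0^HA_n(\cdot)$ have the same law. Hence
$Z^{(n)}$ has both required symmetries. Moreover,
\[
\P(\pi_n(g)\ne\pi_n(e))=|gF_n\triangle F_n|/|gF_n\cup F_n|\to0 .
\]
By dominated convergence in \eqref{calderon}, the $L^p$ distance from $Z^{(n)}_t$ to the copy
attached to $\pi_n(e)$ tends to zero.

Finally, let $Q\subset\mathbb G$ be compact. For large $|x|$ the sets $QF_n$ and $(x,1)QF_n$ are
disjoint, so the restrictions of $A_n$ to $Q$ and to $(x,1)Q$ are independent. Functionals of such
restrictions are dense among the functionals of $A_n$. This proves mixing.
\end{proof}

\subsection{Gaussian perturbations}
Let $\Gamma$ be a centered Gaussian process with covariance $\int e^{i\xi(t-s)}f(\xi)\ud\xi$, and let
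$g$ be a real continuous function in $L^2(\R)$. The Cameron-Martin theorem \cite[Section 2.4]{bog}
gives the following bound for the total variation distance:
\begin{equation}\label{CM}
d_{TV}(\Gamma+g,\Gamma)^2\le\frac1{4\pi^2}\int_\R\frac{|\hat g(\xi)|^2}{f(\xi)}\ud\xi .
\end{equation}
If $g(0)=0$, the likelihood ratio is independent of $\Gamma_0$, so \eqref{CM} also holds
conditionally on $\Gamma_0$. For the covariance $e^{-|t-s|}$, the right side is at most
$\|g\|_{W^{1,2}}^2=\int(g^2+g'^2)$.

\begin{lma}\label{lma:log}
(a) If $\E\log^2|A|<\infty$ and $\mathsf N$ is independent of $A$, then
$\log|A+\varepsilon\mathsf N|\to\log|A|$ in $L^2$ as $\varepsilon\to0$.

(b) Let $Y_n=A_n+\sigma_n\mathsf N$, with $\sigma_n>0$ and $\mathsf N$ independent of
$(A_n,\sigma_n)$. Suppose that $\E(Y_n^2+\sigma_n^{-1/2})$ is bounded and that $Y_n\to Y$ in law.
Then the first two moments of $\log|Y_n|$ converge to those of $\log|Y|$.
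\end{lma}

\begin{proof}
(a) The densities of $1+x\mathsf N$, $x>0$, are uniformly bounded on $[-\frac12,\frac12]$. Hence
$\E\log^2|1+x\mathsf N|$ is at most $C(1+\log^2(1+x))$ and tends to zero with $x$. Take
$x=\varepsilon/|A|$ and use dominated convergence.

(b) We have $\E|Y_n|^{-1/2}\le C\,\E\sigma_n^{-1/2}$. So the variables $\log^2|Y_n|$ are uniformly
integrable.
\end{proof}

\section{Estimation of drift parameter for the first kind}\label{sec:upper}
In this section and the next, $X$ solves \eqref{first}. Thus
\begin{equation}\label{solution}
X_t=Z_t-\theta\int_0^tX_s\ud s
=e^{-\theta t}Z_t+\theta\int_0^te^{-\theta(t-s)}(Z_t-Z_s)\ud s .
\end{equation}
We measure an estimator by its risk
\[
\mathcal R(\widehat\theta,Z)=\sup_{\theta\in\Theta}\E(\log\widehat\theta-\log\theta)^2 .
\]
For $Z\in\cZ(H,v,K)$ the process $W_u=\log|Z_{e^u}|-Hu$ is stationary and centered, with variance at
most $v$. We first show that long averages remove at least $v_H$ of this variance, uniformly in the
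noise.

\begin{lma}\label{lma:slow}
Let $v>v_H$ and $A_m=m^{-2}\sum_{0\le j<m^2}W_{j/m}$. Then
\[
\limsup_{m\to\infty}\ \sup_{Z\in\cZ(H,v,K)}\E A_m^2\le v-v_H .
\]
\end{lma}

\begin{proof}
The identity $A_m^2=m^{-2}\sum_jW_{j/m}^2-m^{-2}\sum_j(W_{j/m}-A_m)^2$ and stationarity give
\[
\E A_m^2\le v-\E(W_0-A_m')^2,
\]
where $A_m'$ is the average of $W_{j/m}$ over some $m^2$ consecutive integers $j$. We show that
$\liminf\E(W_0-A_m')^2\ge v_H$ along any sequence of noises $Z^m$ in the class.

The processes $Z^m$ are equicontinuous in $L^2$, and $\|A_m'\|_2^2\le v$. After passing to a
subsequence, the finite dimensional distributions of $(Z^m,A_m')$ converge to those of a pair
$(Z,A)$. By Fatou's lemma, $\E Z_1^2\le K$ and $\E\log^2|Z_1|\le v$. In particular $Z$ is an
$H$-noise and $Z_1\ne0$ almost surely.

Uniformly over the class, $\P(|Z_1|<\varepsilon)\le v/\log^2\varepsilon$ for $\varepsilon<1$, and
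$\|e^{-Hu}Z_{e^u}-Z_1\|_2\to0$ as $u\to0$. Since $W_u-W_0$ is bounded in $L^2$, it follows that
$\|W_u-W_0\|_1\to0$ uniformly. For fixed $t$, write $t/H=k/m+u$ with $k\in\mathbb Z$ and
$|u|\le1/m$. Then
\[
\|D_tA_m'-A_m'\|_1\le2|k|m^{-2}\sqrt v+\|W_u-W_0\|_1\to0 .
\]
Therefore the law of $(Z,A)$ does not change when $Z$ is dilated and $A$ is kept.

Let $I$ be an interval with $\P(A\in I)>0$. The functional $\P(A\in I\mid Z)$ is invariant under
every $D_t$. By Lemma \ref{lma:mautner}(a), it is invariant under every $\tau_x$. So $Z$ is still an
$H$-noise conditionally on $\{A\in I\}$, and
\[
\Var(\log|Z_1|\mid A\in I)\ge v_H .
\]
Summing over finer and finer partitions of $\R$ gives $\E(\log|Z_1|-A)^2\ge v_H$. Fatou's lemma
completes the proof.
\end{proof}

We now define the estimator. Put $m=\lceil\log\log T\rceil$ and $J=\lfloor m^{-1}\log T\rfloor$, and
let $T$ be so large that $J>m^6$. For $0<|u|\le2J$ let $k(u)=\lfloor e^u/\Delta\rfloor$ and
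\[
Y(u)=\begin{cases}X_{k(u)\Delta},&u<0,\\[2pt] \Delta\sum_{k\le k(u)}X_{k\Delta},&u>0,\end{cases}
\qquad V(u)=\log|Y(u)| .
\]
Define odd weights and their one-sided sum by
\[
w_j=\frac{(1-|j|/J)_+-(1-|j|/m^6)_+}{j}\,\one_{|j|\ge m^5},\qquad \Sigma=\sum_{j>0}w_j .
\]
Note that $\Sigma=\log(J/m^6)+O(1)\sim\log\log T$. Set
\begin{equation}\label{estimator}
\widehat H_N=\frac{V(-J)-V(-2J)}J,\qquad
\ell_N=-\frac1\Sigma\sum_{m^5\le|j|\le J}w_j\Big(V\Big(\frac jm\Big)-\widehat H_N\frac jm\Big).
\end{equation}
Let $\widehat\theta_N$ be the point of $\Theta$ nearest to $e^{\ell_N}$. If one of the values $Y(u)$
used here vanishes, put $\widehat\theta_N=\theta_-$.

\begin{thm}\label{thm:upper}
Assume \eqref{mesh}. For all $H\in(0,1)$, $v>v_H$ and $K<\infty$,
\[
\limsup_{N\to\infty}\ (\log\log T_N)^2\sup_{Z\in\cZ(H,v,K)}\mathcal R(\widehat\theta_N,Z)
\le\pi^2(v-v_H).
\]
\end{thm}

\begin{proof}
All bounds below are uniform in $\theta\in\Theta$ and $Z\in\cZ(H,v,K)$.

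\emph{Step 1: reduction to $W$.} By \eqref{solution}, $\|X_t\|_2\le C$, and
$\|X_t-X_s\|_2\le C|t-s|^H$ for $|t-s|\le1$. Put
\[
\epsilon(u)=e^{-Hu}\big(\theta^{\one_{u>0}}Y(u)-Z_{e^u}\big),\qquad \beta=\min(H,1-H).
\]
The first equality in \eqref{solution} gives $\|Y(u)-Z_{e^u}\|_2\le C(e^u+\Delta^H)$ for $u<0$, and
$\|\theta Y(u)-Z_{e^u}\|_2\le C(1+e^u\Delta^H)$ for $u>0$. By \eqref{mesh} we have
$\Delta\le CT^{-1/(p-1)}$. Since $J=o(\log T)$, eventually $\Delta^H\le e^{-4J}$. Hence
\[
\|\epsilon(u)\|_2\le Ce^{-\beta|u|},\qquad 0<|u|\le2J .
\]
Let $\mathcal E$ be the event that $|\epsilon(u)|\le e^{-2\beta|u|/3}$ and $|W_u|\le\beta|u|/3$ at
every point $u$ used in \eqref{estimator}. Chebyshev's inequality gives
\[
\P(\mathcal E^c)\le C\sum_{j\ge m^5}(j/m)^{-2}=O(m^{-3}).
\]
The loss is bounded, so $\mathcal E^c$ contributes $o(m^{-2})$ to the risk. On $\mathcal E$ we have,
at the same points,
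\[
|V(u)-W_u-Hu+\one_{u>0}\log\theta|\le2e^{-\beta|u|/3}.
\]
In particular $J|\widehat H_N-H|\le|W_{-J}-W_{-2J}|+1$. Since $0\le\sum_jjw_j\le J$, we obtain
\begin{equation}\label{reduction}
\Sigma\,\|(\ell_N-\log\theta)\one_{\mathcal E}\|_2\le\Big\|\sum_jw_jW_{j/m}\Big\|_2+o(1).
\end{equation}

\emph{Step 2: the variance.} Let $\mu$ be the spectral measure on $[-\pi,\pi]$ of the sequence
$(W_{j/m})_j$. Its mass is at most $v$. The squared norm on the right of \eqref{reduction} equals
$\int\omega^2\ud\mu$, where $\omega(\lambda)=\sum_jw_j\sin j\lambda$. The Fej\'er kernels
$F_n(x)=\sum_j(1-|j|/n)_+e^{ijx}$ satisfy $0\le F_n(x)\le\pi^2/(nx^2)$ on $[-\pi,\pi]$, and
$\int_0^\pi F_n=\pi$. The weights omitted for $|j|<m^5$ have modulus at most $m^{-6}$, so
\[
\Big|\omega(\lambda)-\int_0^\lambda(F_J-F_{m^6})(x)\ud x\Big|\le\frac2m .
\]
It follows that
\[
|\omega(\lambda)|\le\min\Big(\pi,\frac{\pi^2}{m^6|\lambda|}\Big)+\frac2m,\qquad
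\int\omega^2\ud\mu\le\pi^2\mu([-m^{-5},m^{-5}])+o(1).
\]
On $[-m^{-5},m^{-5}]$ the transfer function of the average $A_m$ has modulus at least $1-m^{-3}$.
Thus $\mu([-m^{-5},m^{-5}])\le\E A_m^2+o(1)$. The theorem now follows from Lemma \ref{lma:slow} and
\eqref{reduction}, because projection on $\Theta$ does not increase the loss.
\end{proof}

\section{Optimality of the estimator}\label{sec:lower}
We construct unfavourable noises by passing a given noise through a random filter, which is able to
absorb a change of $\theta$.

Let $Z^0=Z'+\varepsilon B$, where $\varepsilon>0$, $Z'$ is an $H$-noise or zero, and $B$ is an
independent fractional Brownian motion. Let $\zeta$ be the random measure \eqref{spectral} of $Z^0$.
For a measurable complex process $G$, independent of $Z^0$ and with
$\sup_u\E|e^{G(u)}|^2<\infty$, put
\[
\Phi(\xi)=e^{G(\log\xi)}=\overline{\Phi(-\xi)}\quad(\xi>0),\qquad
Z^G_t=\int_\R(e^{i\xi t}-1)\Phi(\xi)\,\zeta(\mathrm d\xi).
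\]
The filter commutes with translations, and a dilation of time shifts the argument of $G$. Hence
$Z^G$ is an $H$-noise whenever $G$ is stationary. The solution of \eqref{first} driven by $Z^G$ is
\begin{equation}\label{UX}
X_t=U_t-e^{-\theta t}U_0,\qquad
U_t=\int_\R e^{i\xi t}\frac{i\xi}{\theta+i\xi}\Phi(\xi)\,\zeta(\mathrm d\xi).
\end{equation}
Denote the law of $\{X_t\}_{0\le t\le T}$ by $P_T(\theta,G)$.

Fix an interior point $\theta_0$ of $\Theta$. For $\theta=\theta_0e^\eta$ with $|\eta|\le1$, put
\[
s_\eta(u)=\log\frac{\theta_0+ie^u}{\theta+ie^u}
=-\int_0^\eta\frac{\theta_0e^x}{\theta_0e^x+ie^u}\ud x .
\]
The pairs $(\theta,G)$ and $(\theta_0,G+s_\eta)$ give the same process $U$. The function $s_\eta$ is
a smoothed jump:
\begin{equation}\label{jump}
|s_\eta(u)+\eta\one_{u<0}|+|s_\eta'(u)|\le C|\eta|e^{-|u|}.
\end{equation}
The next lemma says that its values far to the left cannot be observed. From now on
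$R=\log T\cdot\log\log T$ and $\Lambda=\log R\sim\log\log T$.

\begin{lma}\label{lma:local}
Let $G=G_T$ be centered stationary Gaussian processes with bounded variances, and let
$\eta=\eta_T\to0$. Let $s=s_T$ be deterministic functions with $|s|\le1$ and $s=s_\eta$ on
$[-R,\infty)$. Then, as $T\to\infty$,
\[
d_{TV}\big(P_T(\theta_0e^\eta,G),\,P_T(\theta_0,G+s)\big)\to0 .
\]
\end{lma}

\begin{proof}
Let $U$ and $\widetilde U$ be the stationary processes \eqref{UX} of the two models, and condition on
$G$. Their transfer functions agree for $|\xi|\ge e^{-R}$ and have comparable moduli everywhere. Let
$f$ be the minimum of the spectral densities of the two parts that come from $\varepsilon B$. Then
\[
f(\xi)\ge c\,|\Phi(\xi)|^2|\xi|^{1-2H}(1+\xi^2)^{-1}.
\]
We can realize the two conditional laws as
\[
U=\Gamma+Q+E,\qquad \widetilde U=\Gamma+Q+\widetilde E .
\]
Here $\Gamma$ is Gaussian with spectral density $f$ and is independent of $(Q,E,\widetilde E)$. The
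process $Q$ is the common contribution of $Z'$ at the frequencies $|\xi|\ge e^{-R}$. The remainders
$E$ and $\widetilde E$ have spectral densities at most
$C|\Phi(\xi)|^2|\xi|^{1-2H}\one_{|\xi|<e^{-R}}$. So they have smooth versions. After averaging over
$G$, they and their first two derivatives have $L^2(\Omega)$ norms at most $Ce^{-(1-H)R}$.

Condition further on $Q,E,\widetilde E$ and $\Gamma_0$. Each of the two observed paths is then
$\Gamma$ plus a deterministic function. The difference of these functions is
\[
g(t)=E_t-\widetilde E_t-e^{-\theta_0t}(E_0-\widetilde E_0)-(e^{-\theta t}-e^{-\theta_0t})U_0,
\]
and $g(0)=0$. Multiply $g$ by a cutoff with uniformly bounded derivatives, equal to $1$ on $[0,T]$
and supported in $[-1,T+1]$, and keep the name $g$. With $\Upsilon=\int(|g|+|g''|)$ we have
\[
|\hat g(\xi)|\le\frac{\Upsilon}{1+\xi^2},\qquad
\E\Upsilon\le C\big(|\eta|+Te^{-(1-H)R}\big)\to0 .
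\]
By \eqref{CM}, the conditional distance is at most $C\Upsilon\Xi$, where
\[
\Xi^2=\int_\R|\Phi(\xi)|^{-2}\frac{|\xi|^{2H-1}}{1+\xi^2}\ud\xi,\qquad \E\Xi^2\le C .
\]
The unconditional distance is at most $\E\min(1,C\Upsilon\Xi)$, which tends to zero.
\end{proof}

\begin{thm}\label{thm:lower}
Let $H\in(0,1)$ and $0<b<v-v_H$. There are $K$ and $T_0$ with the following property. For every
$T\ge T_0$ and every finite set of times in $(0,T]$, there is a noise $Z\in\cZ(H,v,K)$ with mixing
increments such that
\[
\mathcal R(\widehat\theta,Z)\ge\frac{\pi^2b}{(\log\log T)^2}
\]
for every estimator $\widehat\theta$ based on the values of $X$ at these times. The estimator may
depend on $H$ and on the law of $Z$. Without the requirement of mixing, the same bound holds for
estimators based on $\{X_t\}_{0\le t\le T}$.
\end{thm}

\begin{proof}
\emph{Step 1: the noise.} Fix $b_1\in(b,v-v_H)$. By the definition of $v_H$ and Lemma
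\ref{lma:log}(a), we can choose $Z^0=Z'+\varepsilon B$ with $\Var\log|Z^0_1|+b_1<v$. Let
$\beta_1,\beta_2$ be Brownian motions, and let $O_1,O_2,O_3$ be centered Gaussian processes with
covariance $e^{-|u-u'|}$. Take all of them independent. For $0<\delta\le1$ put
\begin{align*}
G^*(u)&=\sqrt{\frac{b_1}\Lambda}\int_{1/R}^1
\frac{\cos(\lambda u)\ud\beta_1(\lambda)+\sin(\lambda u)\ud\beta_2(\lambda)}{\sqrt\lambda},\\
G(u)&=G^*(u)+\delta\big(O_1(u)+iO_2(u)+O_3(u/R)\big).
\end{align*}
The process $G$ is stationary, $\Var G^*(0)=b_1$, and $\E(G^*(u)-G^*(0))^2\le b_1u^2/\Lambda$. Let
$\nu$ be the probability measure proportional to $|e^{i\xi}-1|^2|\xi|^{-1-2H}\ud\xi$. As $\delta\to0$
and $T\to\infty$ jointly, dominated convergence gives
\[
\|Z^G_1-e^{G^*(0)}Z^0_1\|_2^2=\|Z_1^0\|_2^2\int\E|\Phi(\xi)-e^{G^*(0)}|^2\,\nu(\mathrm d\xi)\to0 .
\]
Given $G$ and $Z'$, the variable $Z^G_1$ is normal with variance
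$\sigma^2=\varepsilon^2\int|\Phi|^2\ud\nu$. Jensen's inequality gives $\E\sigma^{-1/2}\le C$. By
Lemma \ref{lma:log}(b), in the same limit,
\[
\E\log|Z_1^G|\to\E\log|Z^0_1|,\qquad \Var\log|Z_1^G|\to\Var\log|Z^0_1|+b_1<v .
\]
Fix a sufficiently small $\delta$. Then there is a $K$ such that, for all large $T$,
\begin{equation}\label{member}
\Var\log|Z^G_1|<v,\qquad \E(Z_1^G)^2\,e^{-2\E\log|Z_1^G|}<K .
\end{equation}
So a deterministic multiple of $Z^G$ belongs to $\cZ(H,v,K)$. Such a factor does not change the
statistical experiment.

\emph{Step 2: reduction to one normal observation.} Put
\[
\varrho(u)=\frac12-\frac1\pi\int_0^u\frac{\sin x}x\ud x,\qquad
\varphi(u)=\varrho(u/R)-\varrho(u)=\frac1\pi\int_{1/R}^1\frac{\sin\lambda u}\lambda\ud\lambda .
\]
Both $\varrho(u)-\one_{u<0}$ and $\varrho'(u)$ are $O((1+|u|)^{-1})$. Let $\chi$ be smooth, equal to
$0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. For fixed $x\in\R$ let $\eta=x/\Lambda$ and
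\begin{align*}
s(u)&=s_\eta(u)+\eta\,((1-\chi)\varrho)(u/R)\\
&=\eta\varphi(u)+(s_\eta+\eta\varrho)(u)-\eta\,(\chi\varrho)(u/R).
\end{align*}
The first line shows that Lemma \ref{lma:local} applies to $s$. By \eqref{jump}, the functions
$s_\eta+\eta\varrho$ and $\eta\chi\varrho$ have $W^{1,2}$ norms $O(|\eta|)$. We absorb them into
$O_1+iO_2$ and $O_3$, respectively. Then \eqref{CM} gives
$d_{TV}(G+s,G+\eta\varphi)\le C|\eta|/\delta$. Consequently
\begin{equation}\label{close}
d_{TV}\big(P_T(\theta_0e^{x/\Lambda},G),\,P_T(\theta_0,G+x\varphi/\Lambda)\big)\to0 .
\end{equation}

The variable $\mathsf N=\Lambda^{-1/2}\int_{1/R}^1\lambda^{-1/2}\ud\beta_2(\lambda)$ is standard
normal, and $\E[G(u)\mathsf N]=\pi\sqrt{b_1}\,\varphi(u)/\Lambda$. Hence
\[
G+x\varphi/\Lambda=(x+\pi\sqrt{b_1}\,\mathsf N)\,\varphi/\Lambda+G^\perp,
\]
where $G^\perp$ is independent of $\mathsf N$ and does not involve $x$. So the second law in
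\eqref{close} can be simulated from the single observation $x+\pi\sqrt{b_1}\,\mathsf N$, without
knowing $x$.

The minimax quadratic risk for $x\in\R$ from this observation is $\pi^2b_1$. By discretizing a wide
normal prior, we find a finite set $\mathcal X\subset\R$ on which it is still larger than $\pi^2b$.
Given $\widehat\theta$, estimate $x$ by $\Lambda\log(\widehat\theta/\theta_0)$, projected on the
convex hull of $\mathcal X$. The loss is now bounded, so \eqref{close} yields
\[
\liminf_{T\to\infty}\ \Lambda^2\inf_{\widehat\theta}\max_{x\in\mathcal X}
\E\big(\log(\widehat\theta/\theta_0)-x/\Lambda\big)^2>\pi^2b ,
\]
where the expectation is under $P_T(\theta_0e^{x/\Lambda},G)$. This proves the last assertion of the
theorem.

\emph{Step 3: mixing.} Fix a large $T$ and a finite set of times. Let $Z^{(n)}$ approximate $Z^G$ as
in Lemma \ref{lma:mixing}, and let $B'$ be an independent fractional Brownian motion. The noise
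$Z^{(n)}+\varepsilon'B'$ has mixing increments. Let first $n\to\infty$ and then $\varepsilon'\to0$.
By parts (b) and (a) of Lemma \ref{lma:log}, the strict inequalities \eqref{member} eventually hold
for this noise.

For each $\theta$, the noise $B'$ contributes a nondegenerate Gaussian vector to the observations.
This follows from \eqref{UX}, because the spectral density of $U$ is positive almost everywhere.
Hence, as $n\to\infty$, the law of the observations converges in total variation to their law under
$Z^G+\varepsilon'B'$. Under $Z^G$ the observations have a density, for the same reason. By continuity
of translations in $L^1$, the limit $\varepsilon'\to0$ also holds in total variation. The strict
bound of Step 2 involves finitely many values of $\theta$ and a bounded loss, so it is preserved.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together give the main result.

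\begin{cor}\label{cor:main}
Assume \eqref{mesh}, and let $H\in(0,1)$ and $v>v_H$. Put
\[
M_N(K)=(\log\log T_N)^2\,\inf_{\widehat\theta}\ \sup_{Z\in\cZ(H,v,K)}\mathcal R(\widehat\theta,Z),
\]
where the infimum is over all estimators based on $\{X_{k\Delta_N}\}_{k\le N}$. Then
\[
\lim_{K\to\infty}\liminf_{N\to\infty}M_N(K)=\lim_{K\to\infty}\limsup_{N\to\infty}M_N(K)
=\pi^2(v-v_H).
\]
The limits are unchanged if the infimum and the supremum are interchanged, if the supremum is
restricted to noises with mixing increments, or both.
\end{cor}

The noise in Theorem \ref{thm:lower} changes with $T$. A single noise can be almost as bad.

\begin{prop}\label{prop:fixed}
For every $H\in(0,1)$ and $\gamma>0$ there is an $H$-noise $Z$, with all moments finite, such that
$\mathcal R(\widehat\theta,Z)\ge c(\log\log T)^{-2-\gamma}$ for all large $T$ and all estimators
based on $\{X_t\}_{0\le t\le T}$.
\end{prop}

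\begin{proof}
Take $Z^0=B$. Let the real and imaginary parts of $G$ be independent centered stationary Gaussian
processes with spectral density $|\lambda|^{-1}\log^{-1-\gamma}(e/|\lambda|)$ for $|\lambda|<1$ and
$\lambda^{-2}$ otherwise. Given $G$, the variable $Z_1^G$ is centered normal with variance
$\int|\Phi|^2\ud\nu$. So it has all moments, by Jensen's inequality.

Put $s=s_\eta\,\chi(\cdot/R)$. By \eqref{jump}, $\int|s'|^2\le C\eta^2$ and
$|\hat s(\lambda)|\le C|\eta|\min(R,1/|\lambda|)$. Thus \eqref{CM} gives
$d_{TV}(G+s,G)^2\le C\eta^2\Lambda^{2+\gamma}$. Take $\eta=c\Lambda^{-1-\gamma/2}$ with $c$ small. By
Lemma \ref{lma:local}, the distance between $P_T(\theta_0e^\eta,G)$ and $P_T(\theta_0,G)$ is
eventually at most $\frac12$. Under one of these two laws, $\log\widehat\theta$ therefore has an
error of at least $\eta/2$ with probability at least $\frac14$.
\end{proof}

\begin{rmk}\label{rmk:fourth}
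We do not compute $v_H$. If $0<b<v-\pi^2/8$, one may take $Z^0=B$ in the proof of Theorem
\ref{thm:lower}. Then $\E(Z_1^G)^4$ is bounded in $T$, and Lemma \ref{lma:mixing} applies with $p=4$.
So for $v>\pi^2/8$ and large $K$, the minimax risk is of order $(\log\log T_N)^{-2}$ also on the
smaller class used in the next section. Since the proof uses a bounded loss, the lower bound for the
rate holds in probability as well.
\end{rmk}

\section{Estimation of drift and Hurst parameters for the second kind}\label{sec:second}
Let now $X$ solve \eqref{second}, and let $\cZ_4(H,v,K)$ consist of the noises in $\cZ(H,v,K)$ with
$\E Z_1^4\le K$. The Lamperti transform $L_t=e^{-t}Z_{a_t}$ satisfies $D_tL_u=L_{u+t}$. The driving
term in \eqref{second} is understood as $\mathrm dL_t+L_t\ud t$. Therefore
\[
X_t=U_t-e^{-\theta t}U_0,\qquad U_t=\int L_{t+u}\,k(\mathrm du),\qquad
k(\mathrm du)=\delta_0(\mathrm du)+(1-\theta)e^{\theta u}\one_{u<0}\ud u .
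\]
For $\lambda\in\R$ and $z=H(2+i\lambda)$, define
\begin{align*}
r_\lambda(u,u')&=\tfrac12e^{-u-u'}\big(a_u^z+a_{u'}^z-|a_u-a_{u'}|^z\big),\\
c_\lambda(h)&=\iint r_\lambda(u,u'+h)\,k(\mathrm du)\,k(\mathrm du').
\end{align*}
Up to the factor $\E Z_1^2$, the covariances of $L$ and $U$ are $r_0$ and $c_0$. So the correlation
function $\rho=\rho_{\theta,H}=c_0/c_0(0)$ of $U$ does not depend on the law of the noise. We also put
\[
q_\lambda(h)=c_\lambda(h)-\rho(h)c_\lambda(0),\qquad \alpha=H(1-\theta)_+,\qquad
\kappa=2H+\tfrac12-\alpha .
\]

Let $\|f\|_{(N)}^2$ be the average of $|f(h)|^2$ over the lags $h\in\Delta\mathbb Z\cap[0,1]$. For
these lags and $n=N-\lfloor1/\Delta\rfloor$, define the correlogram by
\[
\widehat c(h)=\frac1n\sum_{j=1}^nX_{j\Delta}X_{j\Delta+h},\qquad
\widehat\rho_N=\widehat c/\widehat c(0)\qquad(0/0=0).
\]
Fix a compact interval $\mathcal I\subset(0,1)$. Let $(\widetilde\theta_N,\widetilde H_N)$ be a
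measurable minimizer of $\|\widehat\rho_N-\rho_{\theta',H'}\|_{(N)}$ over
$(\theta',H')\in\Theta\times\mathcal I$.

\begin{thm}\label{thm:second}
Let $H\in\mathcal I$, $\Delta_N\to0$ and $T_N\to\infty$.

(i) Uniformly in $\theta\in\Theta$ and $Z\in\cZ_4(H,v,K)$,
\[
\|\widehat\rho_N-\rho\|_{(N)}+|\widetilde\theta_N-\theta|+|\widetilde H_N-H|
=O_\P\big(T_N^{-1/2}+\Delta_N^\kappa\big).
\]

(ii) Fix $\theta$. If $N\Delta_N^{1+2\kappa}$ is unbounded, then for some $v$ and $K$ there is a
fixed noise $Z\in\cZ_4(H,v,K)$ for which $\sqrt{T_N}\,\|\widehat\rho_N-\rho\|_{(N)}$ is not bounded
in probability.
\end{thm}

\begin{proof}
Write $\mathcal AF=n^{-1}\sum_{j=1}^nD_{j\Delta}F$ and $Q_h=U_0U_h-\rho(h)U_0^2$. Since
$\|U_t\|_4\le C$,
\begin{equation}\label{numerator}
\big\|\widehat c(0)(\widehat\rho_N(h)-\rho(h))-\mathcal AQ_h\big\|_2\le C/T .
\end{equation}
We first show that
\begin{equation}\label{key}
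\|\mathcal AQ_h\|_2\le C(T^{-1/2}+\Delta^\kappa),\qquad 0\le h\le1 .
\end{equation}
Let $\phi$ be a smooth probability density with compact support in $(0,1)$. Put
\begin{align*}
S(y)&=\int\phi(x)(Z_{yx+y}-Z_{yx})^2\ud x,\\
\Pi(u,u')&=\tfrac12e^{-u-u'}\big(S(a_u)+S(a_{u'})-S(|a_u-a_{u'}|)\big).
\end{align*}
In $Q_h$ we split each product $L_uL_{u'}$ into $\Pi(u,u')$ and the remainder $F(u,u')$.

\emph{Step 1: the remainder.} Up to a dilation, $F(u,u')$ equals $F=F(0,-d)$ with $d=|u-u'|$.
H\"older's inequality gives $\|S(y)-S(y')\|_2\le C|y-y'|^H$ on $[0,1]$. Since $a_{-d}^H\le e^{-d}$, it
follows that $\|F\|_2\le C$. By polarization, $2e^{-d}F$ is a signed sum of three terms of the form
\[
(Z_t-Z_s)^2-S(t-s)=\int\phi(x)(\tau_s-\tau_{(t-s)x})Z_{t-s}^2\ud x,\qquad 0\le s\le t\le1 .
\]
Each term satisfies the two conditions on translations in Lemma \ref{lma:mautner}(b) with a bounded
constant: the first by H\"older's inequality, and the second by telescoping. Applying the lemma with
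$M=Ce^d$, we obtain $\|\mathcal AF(u,u')\|_2^2\le C(1+|u-u'|)/T$. The measure $k$ has an exponential
tail, so the remainders contribute at most $CT^{-1/2}$ to \eqref{key}.

\emph{Step 2: the main part.} Write $D_tS(1)=\int e^{i\lambda t}\varsigma(\mathrm d\lambda)$, where
$\varsigma$ is an orthogonal random measure with spectral measure $\mu$. Since
$S(y)=y^{2H}D_{H\log y}S(1)$, we have $\Pi(u,u')=\int r_\lambda(u,u')\varsigma(\mathrm d\lambda)$.
The contribution of $\Pi$ to $\mathcal AQ_h$ therefore has squared norm
\[
\int|e_n(\lambda)|^2|q_\lambda(h)|^2\mu(\mathrm d\lambda),\qquad
e_n(\lambda)=\frac1n\sum_{j=1}^ne^{i\lambda j\Delta}.
\]
Here $|e_n(\lambda)|\le\min(1,C/(Td(\lambda)))$, where $d(\lambda)$ is the distance from $\lambda$ to
$(2\pi/\Delta)\mathbb Z$. By Lemmas \ref{lma:decay} and \ref{lma:q}(a), the measure
$|q_\lambda(h)|^2\mu(\mathrm d\lambda)$ gives mass at most $C(1+|x|)^{-2\kappa}$ to $[x-1,x+1]$. Note
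that $2\kappa\ge1+2H$. So the region $d(\lambda)\ge1$ contributes $O(T^{-2})$. The same holds for
$|\lambda|\le1$, where $|q_\lambda(h)|\le C|\lambda|$. The rest contributes at most
$C\sum_{j\ge1}(j/\Delta)^{-2\kappa}\le C\Delta^{2\kappa}$. This proves \eqref{key}.

\emph{Step 3: proof of (i).} By $L^2$ continuity of $U$, the difference
$\widehat c(0)-T^{-1}\int_0^TU_t^2\ud t$ tends to zero in $L^1$, uniformly. The relation
\[
L_t=U_t+e^{-t}(L_0-U_0)+(\theta-1)\int_0^te^{-(t-s)}U_s\ud s
\]
gives $\int_0^TL_t^2\ud t\le C\int_0^TU_t^2\ud t+C(L_0-U_0)^2$. By Jensen's inequality,
\[
\log\Big(\frac1T\int_0^TL_t^2\ud t\Big)\ge\frac2T\int_0^T\log|L_t|\ud t,
\]
and the right side is bounded in $L^2$. Hence $1/\widehat c(0)=O_\P(1)$, uniformly. The bound for
$\widehat\rho_N$ follows from \eqref{numerator} and \eqref{key}. The bound for the estimators follows
from Lemma \ref{lma:ident}, because
$\|\rho_{\widetilde\theta_N,\widetilde H_N}-\rho\|_{(N)}\le2\|\widehat\rho_N-\rho\|_{(N)}$.

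\emph{Step 4: proof of (ii).} Pass to a subsequence on which $T\Delta^{2\kappa}\to\infty$. Let
$\omega$ be uniform on $[0,1]$ and let $\psi_j$, $j\in\mathbb Z$, be uniform on $[0,2\pi]$, all
independent. For $\ell\in(1,2)$ put
\[
\xi_j=e^{\ell(j+\omega)/H},\qquad
Z_t=\sum_{j\in\mathbb Z}\xi_j^{-H}\big(\cos(\xi_jt+\psi_j)-\cos\psi_j\big).
\]
Translations shift the phases, and dilations shift $\omega$ modulo $1$. So $Z$ is an $H$-noise. It
satisfies $|Z_t|\le C|t|^H$, and hence $X$ is bounded. The term of $Z_1$ with
$\xi_j\in[e^{-\ell/H},1)$ has a conditional arcsine law whose width is bounded below. Thus
$\E\log^2|Z_1|<\infty$, and a multiple of $Z$ lies in some class $\cZ_4(H,v,K)$.

For $\lambda\in(2\pi/\ell)\mathbb Z$ we have $e^{-i\lambda\ell\omega}=\xi_j^{-i\lambda H}$ for all
$j$. Averaging first over the phases and then over $\omega$, we find
\begin{gather*}
\E\big[(Z_t-Z_s)^2e^{-i\lambda\ell\omega}\big]=b_\lambda|t-s|^z,\\
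b_\lambda=\frac H\ell\int_0^\infty\frac{1-\cos\xi}{\xi^{1+z}}\ud\xi
=\frac{\pi H}{2\ell\,\Gamma(1+z)\sin(\pi z/2)} .
\end{gather*}
Stirling's formula gives $|b_\lambda|\ge c\lambda^{-2H-1/2}$ for large $\lambda$. By polarization,
\begin{equation}\label{resonance}
\E\big[e^{-i\lambda\ell\omega}\mathcal AQ_h\big]=b_\lambda e_n(\lambda)q_\lambda(h).
\end{equation}

By Lemma \ref{lma:q}(b) and continuity, the point $2\pi/\Delta_N$ has an open neighbourhood
$\mathcal O_N\subset(\pi/\Delta_N,3\pi/\Delta_N)$ on which
$|e_n(\lambda)|\,\|q_\lambda\|_{(N)}\ge c\Delta_N^{-\alpha}$. For each $N_0$, consider the set of
$\ell\in(1,2)$ such that $(2\pi/\ell)\mathbb Z$ meets $\mathcal O_N$ for some $N\ge N_0$. It is open.
It is also dense, because it contains the multiples of these $\Delta_N$ in $(1,2)$. By Baire's
theorem, one value of $\ell$ works for infinitely many $N$.

For these $N$, \eqref{resonance} gives $\E\|\mathcal AQ\|_{(N)}\ge c\Delta^\kappa$, while \eqref{key}
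gives $\E\|\mathcal AQ\|_{(N)}^2\le C\Delta^{2\kappa}$. By the Paley-Zygmund inequality,
$\|\mathcal AQ\|_{(N)}\ge c\Delta^\kappa/2$ with probability bounded away from zero. Since
$\widehat c(0)\le C$ and $\sqrt T\Delta^\kappa\to\infty$, the claim follows from \eqref{numerator}.
\end{proof}

\begin{rmk}
Since $\kappa>\frac12$, the condition $N\Delta_N^2\to0$ of \cite{a-v} gives the rate $T_N^{-1/2}$ for
all parameters and all noises in $\cZ_4(H,v,K)$. By Remark \ref{rmk:fourth}, the best rate for the
first kind on the same class is $1/\log\log T_N$ when $v>\pi^2/8$ and $K$ is large.
\end{rmk}

\begin{rmk}
As $H\to0$ we have $1+2\kappa\to2$. So for the correlogram, the exponent $2$ in that mesh condition
cannot be increased for all parameters at once. Part (ii) of Theorem \ref{thm:second} concerns the
correlogram only. We do not claim that the same mesh condition is necessary for every estimator.
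\end{rmk}

\appendix
\section{Computations for the second kind}\label{app}
We keep the notation of Section \ref{sec:second}.

\begin{lma}\label{lma:decay}
If $\E Z_1^4\le K$, then $\mu([\lambda-1,\lambda+1])\le C(1+|\lambda|)^{-4H-1}$, where $C$ depends
only on $H$, $K$ and $\phi$.
\end{lma}

\begin{proof}
We may assume that $|\lambda|\ge1$. Choose $\psi\in C_c^\infty$ with $|\hat\psi|\ge1$ on $[-1,1]$.
The left side is at most $\|Y\|_2^2$, where
\[
Y=\int\psi(t)e^{-i\lambda t}D_tS(1)\ud t
=\iint\chi(s,s')(s'-s)^{-i\lambda H}(Z_{s'}-Z_s)^2\ud s\ud s' .
\]
We substituted $(s,s')=e^{t/H}(x,x+1)$. The amplitude $\chi$ is smooth, has compact support in
$\{s<s'\}$, and does not depend on $\lambda$. Expand the square. The terms with $Z_s^2$ and
$Z_{s'}^2$ are $O(|\lambda|^{-3})$ in $L^2$, by integration by parts in the other variable.

In the cross term write $Z=Z^\flat+Z^\sharp$, where $Z^\flat$ is $Z$ mollified at the scale
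$1/|\lambda|$. On compact sets,
\[
\|Z^\sharp_s\|_4+|\lambda|^{-1}\|\partial_sZ^\flat_s\|_4+|\lambda|^{-1}\|Z^\flat_s\|_4
\le C|\lambda|^{-H}.
\]
Integrate by parts once in each variable in which $Z^\flat$ occurs. The cross term becomes a finite
sum of integrals
\[
\iint\chi_1(s,s')(s'-s)^{-i\lambda H}f_sg_{s'}\ud s\ud s',
\]
with fixed amplitudes $\chi_1$ of the same type and $\|f_s\|_4,\|g_s\|_4\le C|\lambda|^{-H}$.

By \cite{hor}, a kernel $\chi_1e^{i\lambda\Psi}$, with $\chi_1\in C_c^\infty(\R^2)$ and a smooth real
phase satisfying $\partial_s\partial_{s'}\Psi\ne0$ on the support, defines an operator of norm
$O(|\lambda|^{-1/2})$ on $L^2(\R)$. This applies to $\Psi=-H\log(s'-s)$. H\"older's inequality now
gives $\|Y\|_2\le C|\lambda|^{-2H-1/2}$.
\end{proof}

\begin{lma}\label{lma:q}
(a) Uniformly in $h\in[0,1]$ and $\theta\in\Theta$, we have
$|q_\lambda(h)|\le C\min(|\lambda|,|\lambda|^\alpha)$.

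(b) For fixed $\theta$, $\lambda=2\pi/\Delta$ and small $\Delta$, we have
$\|q_\lambda\|_{(N)}\ge c\lambda^\alpha$.
\end{lma}

\begin{proof}
The kernel $r_\lambda$ is symmetric, and $r_\lambda(u+t,u'+t)=e^{i\lambda t}r_\lambda(u,u')$. For
$d\ge0$ and $y=e^{-d/H}$,
\begin{equation}\label{rformula}
r_\lambda(0,-d)=\tfrac12H^ze^d\big(1+y^z-(1-y)^z\big).
\end{equation}

(a) For $|\lambda|\le1$, formula \eqref{rformula} gives
$|\partial_\lambda r_\lambda(u,u')|\le C(1+|u|+|u'|)$. Since $q_0=0$, this proves the bound in that
range. For $|\lambda|\ge1$, the formula gives
\[
|r_\lambda(0,\pm d)|\le Ce^{-d}+Ce^d\min(1,|\lambda|e^{-d/H}).
\]
Under $|k|\otimes|k|$, the difference $x=u'+h-u$ has an atom at $h$ and a density bounded by
$C|1-\theta|e^{-\theta|x|}$. Splitting the integral at $|x|=H\log|\lambda|$, we get
$|c_\lambda(h)|\le C|\lambda|^\alpha$.

(b) For our lags, $e^{i\lambda h}=1$. Put $I(x)=\int_{-\infty}^xe^{\theta u}r_\lambda(0,u)\ud u$. We
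separate the atom and the density of $k$ in each variable. In the term with two densities,
integration over the common shift of $u$ and $u'$ gives a factor $(2\theta+i\lambda)^{-1}$. So that
term is $O(\lambda^{\alpha-1})$. Uniformly over the lags, we obtain
\begin{equation}\label{cformula}
\begin{split}
c_\lambda(h)={}&H^z\big(\cosh h-\tfrac12e^{-h}(e^{h/H}-1)^z\big)\\
&+(1-\theta)\big(e^{-\theta h}I(h)+e^{\theta h}I(-h)\big)+o(1).
\end{split}
\end{equation}

\emph{Case $\theta>1$.} The Riemann-Lebesgue lemma gives
$I(x)=\frac12H^ze^{(\theta-1)x}/(\theta-1)+o(1)$, uniformly for $|x|\le1$. Hence the second line of
\eqref{cformula} equals $-H^z\cosh h+o(1)$. So $c_\lambda(0)\to0$, while $|c_\lambda(h)|\ge c$ for
$h\ge\frac12$.

\emph{Case $\theta=1$.} Here $k=\delta_0$, and
\[
q_\lambda(h)=\tfrac12H^ze^{-h}(e^{h/H}-1)^{2H}\big(1-e^{i\Psi(h)}\big),\qquad
\Psi(h)=\lambda H\log(e^{h/H}-1).
\]
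On $[\frac12,1]$, the increments $\Psi(h+\Delta)-\Psi(h)$ converge uniformly to
$2\pi/(1-e^{-h/H})$. On some subinterval this limit stays away from $2\pi\mathbb Z$. Of any two
consecutive lags in that subinterval, one therefore has $|q_\lambda(h)|\ge c$.

\emph{Case $\theta<1$.} We have $I(\pm h)=I(0)+O(1)$, so
\[
q_\lambda(h)=2(1-\theta)I(0)\big(\cosh\theta h-\rho(h)\big)+O(1).
\]
By \eqref{rformula},
\[
I(0)=\tfrac12H^{z+1}\int_0^1y^{-\alpha-1}\big(1-(1-y)^z\big)\ud y+O(1).
\]
The real part of $1-(1-y)^z$ is nonnegative, and it is at least $1$ when
$\lambda H|\log(1-y)|\in[\pi/2,\pi]$. Hence $|I(0)|\ge c\lambda^\alpha$. Since $\rho\le1$, the claim
follows.
\end{proof}

\begin{lma}\label{lma:ident}
For small $\Delta$ and all $\vartheta,\vartheta'\in\Theta\times\mathcal I$, we have
$\|\rho_\vartheta-\rho_{\vartheta'}\|_{(N)}\ge c|\vartheta-\vartheta'|$.
\end{lma}

\begin{proof}
Put $r(h)=r_0(0,h)=H^{2H}\big(\cosh h-\frac12|2\sinh\frac h{2H}|^{2H}\big)$. From the definition
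of $k$,
\[
c_0=r+\frac{1-\theta^2}{2\theta}\,e^{-\theta|\cdot|}*r .
\]
By \eqref{rformula}, $r$ and $\partial_Hr$ are jointly continuous, and bounded locally uniformly in
$H$. So $\vartheta\mapsto\rho_\vartheta$ is a $C^1$ map into $C[0,1]$. Differentiation gives, for
$h>0$,
\begin{equation}\label{ode}
\theta^2c_0-c_0''=r-r''=\gamma_H,\qquad
\gamma_H(h):=(2H-1)H^{2H-1}\Big(2\sinh\frac h{2H}\Big)^{2H-2}.
\end{equation}
The convolution term is even and of class $C^2$, so $c_0(0)-c_0(h)\sim\frac12h^{2H}$ as
$h\downarrow0$. Thus $\rho$ determines $H$ and $c_0(0)$, and then \eqref{ode} determines $\theta$.
The map is therefore injective.

Suppose that $b_1\partial_\theta\rho+b_2\partial_H\rho=0$ on $[0,1]$. Then
$b_0c_0+b_1\partial_\theta c_0+b_2\partial_Hc_0=0$ for some $b_0$. Applying $\theta^2-\partial_h^2$
and using \eqref{ode}, we get
\[
b_0\gamma_H-2\theta b_1c_0+b_2\partial_H\gamma_H=0\quad\text{on }(0,1).
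\]
As $h\downarrow0$ we have $|\partial_H\gamma_H|/(1+|\gamma_H|)\to\infty$, so $b_2=0$. The function
$\gamma_H$ is either zero or unbounded, so $b_0\gamma_H=0$ and $b_1=0$. Hence the differential is
injective too.

It follows that the functions $(\rho_\vartheta-\rho_{\vartheta'})/|\vartheta-\vartheta'|$ lie in a
compact subset of $C[0,1]\setminus\{0\}$. On such a set, $\|\cdot\|_{(N)}$ converges uniformly to the
norm of $L^2[0,1]$. This proves the lemma.
\end{proof}

\begin{thebibliography}{99}
\bibitem{a-m} E. Azmoodeh and J. I. Morlanes. Drift parameter estimation for fractional
Ornstein-Uhlenbeck process of the second kind. \emph{Statistics} 49 (2015). arXiv:1302.6047.

\bibitem{a-v} E. Azmoodeh and L. Viitasaari. Parameter estimation based on discrete observations of
fractional Ornstein-Uhlenbeck process of the second kind. \emph{Stat. Inference Stoch. Process.} 18
(2015). arXiv:1304.2466.

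\bibitem{b-l} M. V. Berry and Z. V. Lewis. On the Weierstrass-Mandelbrot fractal function.
\emph{Proc. Roy. Soc. London A} 370 (1980).

\bibitem{bog} V. I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{b-i} A. Brouste and S. M. Iacus. Parameter estimation for the discretely observed
fractional Ornstein-Uhlenbeck process and the Yuima R package. \emph{Comput. Statist.} 28 (2013).

\bibitem{cot} M. Cotlar. A unified theory of Hilbert transforms and ergodic theorems.
\emph{Rev. Mat. Cuyana} 1 (1955).

\bibitem{dekn} S. Douissi, K. Es-Sebaiy, G. Kerchev and I. Nourdin. Berry-Esseen bounds of second
moment estimators for Gaussian processes observed at high frequency. \emph{Electron. J. Stat.} 16
(2022). arXiv:2102.04810.

\bibitem{e-c} K. Es-Sebaiy and Y. Chen. New Berry-Esseen bounds for parameter estimation of Gaussian
processes observed at high frequency. arXiv:2603.05163 (2026).

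\bibitem{g-w} E. Glasner and B. Weiss. Kazhdan's property T and the geometry of the collection of
invariant measures. \emph{Geom. Funct. Anal.} 7 (1997).

\bibitem{hor} L. H\"ormander. Oscillatory integrals and multipliers on $FL^p$. \emph{Ark. Mat.} 11
(1973).

\bibitem{h-n} Y. Hu and D. Nualart. Parameter estimation for fractional Ornstein-Uhlenbeck
processes. \emph{Statist. Probab. Lett.} 80 (2010).

\bibitem{k-s} T. Kaarakka and P. Salminen. On fractional Ornstein-Uhlenbeck processes.
\emph{Commun. Stoch. Anal.} 5 (2011).

\bibitem{k-l} M. L. Kleptsyna and A. Le Breton. Statistical analysis of the fractional
Ornstein-Uhlenbeck type process. \emph{Stat. Inference Stoch. Process.} 5 (2002).

\bibitem{luk} F. Luk\'acs. \"Uber die Bestimmung des Sprunges einer Funktion aus ihrer Fourierreihe.
\emph{J. Reine Angew. Math.} 150 (1920).

\bibitem{mat} G. Matheron. Sch\'ema bool\'een s\'equentiel de partition al\'eatoire. Technical
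report, \'Ecole des Mines de Paris, 1968.

\bibitem{mau} F. I. Mautner. Geodesic flows on symmetric Riemann spaces. \emph{Ann. of Math.} 65
(1957).

\bibitem{n-t} I. Nourdin and T. T. D. Tran. Statistical inference for Vasicek-type model driven by
Hermite processes. \emph{Stochastic Process. Appl.} 129 (2019). arXiv:1712.05915.

\bibitem{s-v} T. Sottinen and L. Viitasaari. Parameter estimation for the Langevin equation with
stationary-increment Gaussian noise. \emph{Stat. Inference Stoch. Process.} 21 (2018).
arXiv:1603.00390.

\bibitem{w-p} W. Wu and Q. Peng. Estimation of the self-similarity index of non-stationary
increments self-similar processes via Lamperti transformations. arXiv:2602.21764 (2026).
\end{thebibliography}

\end{document}
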